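# One and Two Facility Network Design by Three Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The network design problems $OFOC$ and $TFOC$ ask for the cheapest way to ship $d$ units between two nodes of an $n$ node directed graph when capacity is sold in batches of $C$ units, and in $TFOC$ also in single units. Costs are nonnegative, and in $TFOC$ the numbers $C$ and $d$ are integers. Sastry proved that both problems can be solved in $O(n^3 3^n)$ time. We give a short, self-contained proof that also improves the bound to $O(n^2 3^n)$ arithmetic operations. It rests on one substitution, which splits a known extended formulation into three ordinary flow problems. The same substitution gives a short proof of Sastry's theorem that the linear relaxation of this formulation has an integer optimum when $n\le 5$. We also show by an eight node example that a further claim of his working paper, on quasi integrality, fails for the formulation printed there.

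**Key words and phrases:** network design, exact algorithm, minimum cost flow, integral polyhedron.

## 1 Introduction

This paper concerns two problems in which one commodity is shipped over capacity bought in batches. Let $G=(V,A)$ be a directed graph on $n$ nodes, without loops or parallel arcs, in which a sink $t$ can be reached from a source $s\neq t$. A demand of $d>0$ units must travel from $s$ to $t$. In the one facility problem $OFOC$, a batch of $C>0$ units of capacity on arc $a$ costs $w_a$, and a unit of flow costs $p_a$. In the two facility problem $TFOC$, flow is free, a single unit of capacity costs $w^1_a$, and a batch costs $w^2_a$. All costs are nonnegative. For $TFOC$ we take $C$ and $d$ to be integers, as is implicit in Sastry (1998).

Magnanti and Mirchandani (1993) studied the two facility problem and its polyhedra. Chopra, Gilboa and Sastry (1998) proved both problems NP-hard, described their optimal solutions by means of a *free path*, and derived an extended formulation. The main result of Sastry (1998) is an exact $O(n^3 3^n)$ algorithm. Its proof quotes the free path theorem, bounds the amount of flow that leaves a shortest path, builds three auxiliary bipartite graphs, and analyses the cycles that matchings in these graphs may create. Sastry also proves that the relaxed extended formulation has an integer optimum when $n\le5$, by following a dual heuristic through six cases, one of which has four subcases. We know of no later proof of either result. All our comparisons are with the working paper version.

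To formulate the problems, let $\partial u(v)$ be the inflow minus the outflow of $u\in\mathbb R^A$ at node $v$. The entries of $\partial u$ sum to zero. Let $\chi_v$ be the unit vector of node $v$, put $\delta=\chi_t-\chi_s$, and write $d=kC+r$ with $k\ge0$ an integer and $0<r\le C$. The problems are

$$
\begin{aligned}
OFOC:&\quad \min\{\,w\cdot y+p\cdot f \;:\; \partial f=d\delta,\ \ 0\le f\le Cy,\ \ y\in\mathbb Z_+^A\,\},\\
TFOC:&\quad \min\{\,w^1\cdot y^1+w^2\cdot y^2 \;:\; \partial f=d\delta,\ \ 0\le f\le y^1+Cy^2,\ \ y^1,y^2\in\mathbb Z_+^A\,\}.
\end{aligned}
$$

A feasible solution of either is called a *design*.

Section 2 proves the main result with the bound $O(n^23^n)$. The free path structure is proved along the way, so only textbook facts about network flows are assumed. Section 3 proves the five node theorem without duality or an algorithm. Section 4 gives the example on quasi integrality.

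## 2 An Exact Algorithm

We use the extended formulation of Chopra, Gilboa and Sastry, in the form given by Sastry. Think of the flow on an arc as made of *parcels* of sizes $r$, $C-r$ and $C$, counted by $e_a$, $g_a$ and $h_a$. A parcel of size $\rho$ that crosses arc $a$ on capacity bought for it alone costs

$$
c_a(\rho)=w_a+\rho p_a \ \text{ in } OFOC,\qquad c_a(\rho)=\min\{w^2_a,\ \rho w^1_a\}\ \text{ in } TFOC.
$$

The formulation $EF$ minimizes $c(r)\cdot e+c(C-r)\cdot g+c(C)\cdot h$ over $e,g,h\in\mathbb Z_+^A$, subject to

$$
\partial(e-g)=\delta,\qquad \partial(g+h)=k\delta. \tag{1}
$$

The parcels add up to the flow

$$
f=re+(C-r)g+Ch=r(e-g)+C(g+h). \tag{2}
$$

The content of the next lemma, and the idea of examining the arcs with a partly used batch, are due to Chopra, Gilboa and Sastry. Paths are simple, and may use arcs backward unless they are called directed.

**Lemma 1**

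*(i) Every feasible solution of $EF$ yields a design of the same cost.*

*(ii) For every design there is a feasible solution of $EF$, of no greater cost, in which $e$ and $g$ are the indicator vectors of the forward and backward arcs of an $s$–$t$ path. The first and last arcs of this path are forward.*

**Proof**

(i) By (1) and (2), $\partial f=d\delta$. Buy capacity for each parcel separately.

(ii) Keep the batches of the design fixed. Routing the demand is then a minimum cost flow problem in which every arc has a capacity that is a multiple of $C$. In $OFOC$ the unit cost of arc $a$ is $p_a$. In $TFOC$ it is zero, and we represent the single units by an uncapacitated parallel copy of $a$ with unit cost $w^1_a$. Removing directed cycles from a flow does not raise its cost, so we may delete all arcs that enter $s$ or leave $t$. Let $f$ be an optimal extreme flow. Together with the fixed batches, it costs no more than the design.

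Call an arc *free* if its flow is not a multiple of $C$. The flow on a free arc is strictly between its bounds, so the free arcs form a forest, since $f$ is extreme. By conservation modulo $C$, only $s$ and $t$ can be leaves of this forest.

If $r<C$, some free arc meets $s$, so the free arcs form a single $s$–$t$ path $P$. Applying conservation at the successive nodes of $P$ gives $f\equiv r$ on its forward arcs and $f\equiv C-r$ on its backward arcs, modulo $C$. If $r=C$, then $s$ and $t$ cannot be leaves either, so no arc is free. In that case let $P$ be any directed $s$–$t$ path on which $f$ is positive. Because of the deleted arcs, $P$ always begins and ends with a forward arc.

Let $e$ and $g$ indicate the forward and backward arcs of $P$, and define $h$ by (2). In both cases $h$ is nonnegative and integer, and $e+g+h=\lceil f/C\rceil$. Since $P$ is an $s$–$t$ path, $\partial(e-g)=\delta$, and then (2) gives $\partial(g+h)=k\delta$.

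An original arc $a$ has at least $\lceil f_a/C\rceil$ batches, which is one for each of its parcels. A parcel of size $\rho$ on the copy of $a$ pays $\rho w^1_a$. Thus every parcel already pays at least $c_a(\rho)$, and merging each copy with its arc gives the required solution. □

We now substitute $x=\partial g$. The constraints (1) become

$$
\partial e=\delta+x,\qquad \partial g=x,\qquad \partial h=k\delta-x. \tag{3}
$$

**For a fixed integer vector $x$, these are three independent uncapacitated minimum cost flow problems.** Moreover, at most one backward arc of a path enters any node, and at most one leaves it. The solutions in Lemma 1(ii) therefore satisfy

$$
x\in\{-1,0,1\}^V,\qquad x_s=x_t=0. \tag{4}
$$

So it suffices to try all such $x$. The idea of this enumeration is Sastry's: the nodes with $x_v=\pm1$ are his turn nodes, and the three flows take the place of his three matchings. The gain is that any three integer flows satisfying (3) give a design by Lemma 1(i), so their shape never has to be examined.

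To pass from one $x$ to the next we use the standard successive shortest path step (Tomizawa (1971), Edmonds and Karp (1972); see Ahuja, Magnanti and Orlin (1993), Section 9.7).

> *In a complete uncapacitated directed graph on $n$ nodes with nonnegative costs, suppose we have an integer minimum cost flow with $\partial u=b$, together with optimal node potentials. One run of Dijkstra's algorithm in the residual graph, followed by a unit augmentation, gives such a flow and potentials for $b+\chi_j-\chi_i$. This takes $O(n^2)$ operations.*

We make $G$ complete by adding artificial arcs on which every parcel costs $M=1+(k+1)\sum_{a\in A}c_a(C)$. Number the nodes other than $s$ and $t$ from $1$ to $n-2$.

**The Three Flow Algorithm**

```
begin
   x := 0;  g := 0, with zero potentials
   e := one unit on a shortest directed s-t path for the costs c(r)
   h := k units on a shortest directed s-t path for the costs c(C)
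   take the potentials for e and h from the shortest path distances
   search(n-2)
   return the design given by the best triple kept
end

procedure search(i)
   if i = 0 then keep (e,g,h) if it is the cheapest triple so far
   else for z = 1, -1, 0 do
      begin
         move x_i to z in unit steps, changing x_t by the opposite
            amount and reoptimizing e, g, h in (3) after each step
         search(i-1)
      end
```

**Theorem 1** *With nonnegative costs, and with $C$ and $d$ integer in the case of $TFOC$, the algorithm solves $OFOC$ and $TFOC$ in $O(n^23^n)$ arithmetic operations and comparisons. It stores $O(n^2)$ numbers.*

**Proof**

The search reaches every $x$ that satisfies (4) and sums to zero, and finds a cheapest integer triple for it. The triple for $x=0$ costs less than $M$, so the best triple uses no artificial arc. By Lemma 1(ii) it costs no more than any design. By Lemma 1(i) it yields a design of the same cost, which is therefore optimal.

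There are fewer than $3^n$ calls of *search*, and each makes at most six unit steps. A step changes each right hand side in (3) by $\pm(\chi_i-\chi_t)$, so it takes $O(n^2)$ operations. The same bound holds for the initialization and for evaluating and keeping a triple. Besides the costs, we store only two triples, the vector $x$, the potentials and a stack of depth less than $n$. □

## 3 Integer Optimal Solutions

Let $EP$ be the polyhedron of nonnegative real solutions of (1). Sastry proves his five node theorem under the convention that $g$ vanishes on all arcs that meet $s$ or $t$. Let $EP_0$ be the face of $EP$ on which this holds. We will round $e$, $g$ and $h$ separately and then join the results through $x$. Joining convex combinations over a common simplex is a known device, related to the composition of polytopes in Margot (1994) and Conforti and Pashkovich (2016). What we observe is that five nodes force such a simplex to appear.

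We use the theorem of Hoffman and Kruskal (1956) that a polytope defined by a totally unimodular matrix and integer bounds has integer vertices. The matrix of $\partial$ is totally unimodular. Hence every $u\in\mathbb R_+^A$ is the mean of a random integer vector $u'$ with

$$
\lfloor u\rfloor\le u'\le\lceil u\rceil,\qquad \lfloor\partial u\rfloor\le\partial u'\le\lceil\partial u\rceil. \tag{5}
$$

**Theorem 2** *If $n\le5$, then $EP_0$ is the convex hull of its integer points. For $OFOC$ and $TFOC$, the minimum cost over $EP_0$ is attained at a point with $e,g\in\{0,1\}^A$ and $h$ integer.*

**Proof**

Let $(e,g,h)\in EP_0$ and $x=\partial g$. Let $S$ be the set of integer vectors $\xi$ with sum zero and $\lfloor x\rfloor\le\xi\le\lceil x\rceil$. Since $x_s=x_t=0$, the vectors $\xi-\lfloor x\rfloor$ are 0–1 vectors supported on the at most three other nodes, and they all have the same number of ones. There are at most three such vectors, and three distinct 0–1 vectors are never collinear. So $S$ is affinely independent, and *a probability distribution on $S$ is determined by its mean*.

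Round $e,g,h$ to $e',g',h'$ as in (5). By (3), each of the random vectors

$$
\partial e'-\delta,\qquad \partial g',\qquad k\delta-\partial h'
$$

takes its values in $S$ and has mean $x$. They therefore have the same distribution. Draw $\xi$ from this distribution, and then draw each of $e',g',h'$ conditionally on its displayed vector being $\xi$. The resulting integer triple satisfies (3) with $\xi$ in place of $x$, and $g'$ vanishes wherever $g$ does. It thus lies in $EP_0$, and its mean is $(e,g,h)$. This proves the first statement.

By Lemma 1(i), it follows that no point of $EP_0$ is cheaper than an optimal design. Lemma 1(ii) gives a point of $EP_0$ of the required form that attains this cost. □

**Example 1.**

With six nodes, $S$ can be the vertex set of an octahedron. The vector $(\tfrac12,-\tfrac12,\tfrac12,-\tfrac12)$ is the midpoint of $0$ and $(1,-1,1,-1)$, and also of $(1,-1,0,0)$ and $(0,0,1,-1)$, so the three distributions need not agree. This is the vector $x$, on the four inner nodes, of the fractional solution in Sastry's Example 3. □

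Theorem 2 contains the result as Sastry proves it. For completeness we show that the convention on $g$ does not affect the optimum, so the second statement of Theorem 2 holds for $EP$ as well. The averaging in Case 2 below is taken from the proof of his Lemma 4.

**Lemma 2** *For $OFOC$ and $TFOC$ on any number of nodes, the minimum cost over $EP$ is attained in $EP_0$.*

**Proof**

The parcel costs satisfy $(\rho/C)\,c(C)\le c(\rho)\le c(C)$ for $0\le\rho\le C$. Among the optimal points of $EP$, choose one that minimizes $\sum_a g_a$, and suppose that $g_a>0$ on an arc $a$ meeting $s$ or $t$. By flow decomposition, in an $s$–$t$ flow of nonnegative value, an arc with positive flow that enters $s$ or leaves $t$ lies on a directed cycle of arcs with positive flow. Regard $e,g,h$ as flows on separate copies of the arcs, and let $\varepsilon>0$ be small.

*Case 1. Arc $a$ enters $s$ or leaves $t$.* Together, $h$ and $g$ form an $s$–$t$ flow of value $k$. Take a cycle through the $g$-copy of $a$, and let $H$ and $B$ indicate its $h$-arcs and $g$-arcs. Then $\partial(H+B)=0$, so

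$$(e+\varepsilon H,\ \ g-\varepsilon B,\ \ h-\varepsilon H)\in EP.$$

*Case 2. Arc $a$ leaves $s$ or enters $t$.* Together, $e$ and the reversal of $g$ form an $s$–$t$ flow of value one. Take a cycle through the reversed $g$-copy of $a$, and let $F$ and $B$ indicate its $e$-arcs and $g$-arcs in their original directions. Then $\partial F=\partial B$, so

$$\Big(e-\varepsilon F,\ \ g-\varepsilon B,\ \ h+\varepsilon\,\frac{rF+(C-r)B}{C}\Big)\in EP.$$

In each case the inequalities on $c$ show that the cost does not rise, while $\sum_a g_a$ falls. This contradicts our choice. □

## 4 A Remark on Quasi Integrality

A polytope is *quasi integral* if each edge of the convex hull of its integer points is an edge of the polytope itself. Theorem 7 of Sastry (1998) asserts this for a reformulation $EP(k)$, defined by constraints (7)–(13) of that paper. We offer no proof of this assertion, because it fails for the formulation printed there. We have not checked whether the journal version uses the same formulation.

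For $k=1$ and $n\geq4$, the polytope $EP(1)$ consists of the points of $EP$ at which each of $e$, $g$ and $h$ has outflow at most one at every node.

**Example 2.**

Take the nodes $s,1,2,3,4,u,v,t$ and the arcs listed below. Consider the face of $EP(1)$ on which each vector is zero outside its own list:

$$
\begin{aligned}
e:&\quad (s,t),\ (s,1),\ (2,u),\ (u,v),\ (v,3),\ (4,t),\\
g:&\quad (2,u),\ (u,v),\ (v,1),\ (4,3),\\
h:&\quad (s,t),\ (s,2),\ (1,u),\ (u,v),\ (v,4),\ (3,t).
\end{aligned}
$$

The equations (1) at $s$ and $t$ give $e_{s1}=e_{4t}=1-e_{st}$ and $h_{s2}=h_{3t}=1-h_{st}$. At the nodes $1,4,3,2$ they give

$$
e_{s1}=g_{v1}=h_{1u},\qquad e_{4t}=g_{43}=h_{v4},\qquad e_{v3}=g_{43}=h_{3t},\qquad e_{2u}=g_{2u}=h_{s2}.
$$

All the variables in this display therefore have a common value $\lambda$. Put $\alpha=e_{uv}$ and $\beta=h_{uv}$. The equations at $u$ and $v$ reduce to $g_{uv}=\alpha$ and $\alpha+\beta=2\lambda$, and the inequalities reduce to $0\le\alpha,\beta\le1$.

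The face is thus a square with coordinates $(\alpha,\beta)$. The corners $(1,0)$ and $(0,1)$ have $\lambda=\tfrac12$, so its only integer points are $(0,0)$ and $(1,1)$. Being the only integer points of a face, these two span an edge of the integer hull. That segment is a diagonal of the square, so it is not an edge of $EP(1)$. □

## 5 Conclusions and Further Research

The three flows of the extended formulation interact only through the node vector $x=\partial g$. Enumerating $x$ solves $OFOC$ and $TFOC$ in $O(n^23^n)$ operations, and rounding $x$ inside a simplex gives integer optima on up to five nodes. Two questions remain: whether the base $3$ in the running time can be lowered, and which inequalities must be added to $EP_0$ on six nodes to describe its integer hull.
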